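\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\sgb}{\sigma_\beta^2}
\DeclareMathOperator{\rank}{rank}
\journal{ }

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Strong Selection Consistency for Bayesian Ultrahigh Dimensional Multivariate Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many studies record several correlated responses and far more predictors than observations. For such data, Dai, Fu, Reese, Zhao and Shang proposed Bayesian multivariate variable selection (BMVS), and stated that the posterior probability of the true model tends to one when $\log p=o(n)$. As printed, their theorem is false, even for an orthogonal design. This article corrects the hypotheses and gives a short, self-contained proof of the same conclusion. Examples show that none of the corrections can be omitted. One expectation controls the noise in all competing models, and the comparison of models is then deterministic and has two cases. The proof covers an unknown error covariance, a random prior scale and collinear predictors, with no restriction on model size.
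\end{abstract}

\end{frontmatter}

\section{Introduction}

Genetic studies of correlated traits are a typical source of regression problems with $q$ responses, $n$ observations and $p\gg n$ candidate predictors. A Bayesian analysis of such a problem returns a distribution on the $2^p$ subsets of predictors. It is called strongly selection consistent if the mass of the true subset tends to one in probability.

For a single response, George and McCulloch \cite{gm} gave each coefficient a mixture of a narrow normal spike and a wide normal slab. Johnson and Rossell \cite{jr} proved strong selection consistency for nonlocal priors when $p<n$. Narisetty and He \cite{nh} reached $\log p=o(n)$ by letting the normal spike shrink and the slab diffuse with $n$. When the error variance is unknown, their theorem is restricted to models of dimension $O(n/\log p)$. Castillo et al.\ \cite{csv} and Yang et al.\ \cite{ywj} treated spikes that are point masses. Rossell \cite{rossell} streamlined the analysis of point-mass spikes by summing expected posterior probabilities, using a tail bound for each model and a cap on model size.

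For multiple responses, Ning et al.\ \cite{njg} and Jeong and Ghosal \cite{jg} obtained selection consistency for point-mass spikes through distributional approximations of the posterior. Dai et al.\ \cite{dai} carried the normal priors of \cite{nh} over to this setting under the name BMVS, with an inverse gamma prior on a common scale $\sgb$ and an inverse Wishart prior on the error covariance $\Sigma_Y$. Their main theorem asserts strong selection consistency under five conditions. Its proof follows \cite{nh}. It relates three residual sums of squares through a series of matrix inequalities, and derives separate deviation bounds for four classes of wrong models. All of this is done for fixed $(\sgb,\Sigma_Y)$. The last step averages over the prior of this pair, although Bayes' rule calls for its posterior.

In this article, we give a much shorter proof. The printed statement cannot be proved, because it is false (Section~\ref{sec:ex}). Theorem~\ref{thm:main} in the Appendix establishes its conclusion after three changes to the hypotheses.
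\begin{itemize}
\item The identifiability condition is measured in units of the noise, and its threshold is multiplied by $q$. For one response with unit variance it is unchanged, including its constant.
\item No predictor is identically zero, and the active predictors and coefficients obey upper bounds. Standardized predictors and bounded coefficients suffice.
\item With the inverse gamma prior on $\sgb$, the spike must shrink at a polynomial rate. No additional shrinkage is needed if $\sgb$ is fixed or has a compactly supported prior.
\end{itemize}
The theorem becomes false if any one of these changes is dropped.

The proof writes each residual sum of squares as a minimum, which removes the matrix comparisons. It then attaches a random weight to every model and shows that the total weight has bounded expectation. This one bound replaces the separate deviation bounds.

Several ingredients are borrowed. The determinant comparison and the grouping of models by column space follow \cite{nh,dai}. Summing expectations is close to \cite{rossell}, and the use of fractional powers is close to Walker \cite{walker}. The hyperparameters are localized by the testing argument of Schwartz \cite{schwartz} and Ghosal et al.\ \cite{ggv}. To keep the original constant we average two underfitted models, a step in the spirit of Maurey's argument \cite{pisier}. The geometry of such residual signals was studied for best subset selection by Roy et al.\ \cite{rtz}. The proof itself needs only linear algebra and elementary facts about normal and chi-square variables.

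\section{Methodology}

\subsection{Prior distributions and hyperparameters}

Let $Y=X\beta+E$, where $Y$ is $n\times q$, the design $X$ is nonrandom with columns $x_1,\dots,x_p$, and the rows of $E$ are independent $N_q(0,\Sigma_Y)$. The rows $\beta_i$ of $\beta$ are conditionally independent, with
\begin{equation}\label{eq:model}
\begin{gathered}
\beta_i\mid(\sgb,Z)\sim N_q(0,\sgb\tau_{Z_i}^2I_q),\\
Z_i\sim\text{Bernoulli}(\phi),\qquad \sgb\sim G,\qquad \Sigma_Y\sim IW(\nu,\Lambda).
\end{gathered}
\end{equation}
The variables in the second line are independent. The numbers $\tau_0^2$, $\tau_1^2$ and $\phi$ depend on $n$, while the priors of $\sgb$ and $\Sigma_Y$ are fixed and proper. BMVS takes $G=IG(\alpha_1,\alpha_2)$. We identify $Z$ with the set $\{i:Z_i=1\}$. The true model, coefficients and error covariance are denoted by $t$, $\beta^0$ and $\Sigma_0$. With $\|\cdot\|$ the Euclidean or operator norm, put
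\[
T=n\tau_1^2,\qquad \xi=\tau_0^2\|X\|^2,\qquad L=\max(\sqrt n,p),\qquad \ell=\log L .
\]

\subsection{Posterior distributions}

Write $h=(\sgb,\Sigma_Y)$, with prior $\Pi$, and let $X_k$ consist of the columns in a model $k$. Given $Z=k$ and $h$, the vector $\mathrm{vec}(Y)$ has a centered normal density $f_{k,h}$ with covariance
\begin{equation}\label{eq:cov}
\begin{aligned}
\Gamma_{k,h}&=\Gamma_h+\sgb(\tau_1^2-\tau_0^2)\,\Omega\otimes X_kX_k',\\
\Gamma_h&=\Sigma_Y\otimes I_n+\sgb\tau_0^2\,\Omega\otimes XX'.
\end{aligned}
\end{equation}
Here $\Omega=I_q$; it will become another fixed matrix when we rescale the responses. With $\pi_k=\phi^{|k|}(1-\phi)^{p-|k|}$, the posterior is
\begin{equation}\label{eq:post}
\PP(Z=k,\,dh\mid Y,X)=\frac{\pi_kf_{k,h}(Y)\,\Pi(dh)}{f(Y)},\qquad
f=\sum_k\pi_k\int f_{k,h}\,d\Pi .
\end{equation}

\section{Counterexamples}\label{sec:ex}

Section~\ref{sec:cond} lists Conditions 1--5 of \cite{dai} and our Conditions $4^*$, 6 and 7. In the following settings $G=IG(\alpha_1,\alpha_2)$, $\phi=1/p$, $T=\max(n,p^{2+3\delta})$ and $\beta^0_{t^c}=0$. The constants $\delta>0$ and $K>1+8/\delta$ are arbitrary, and $e_1,\dots,e_n$ are the coordinate vectors. Unless stated otherwise, $p=n$, $q=1$, $\Sigma_0=1$, $t=\{1\}$ and $\tau_0^2=e^{-3n}$.
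\begin{itemize}
\item \emph{Setting 1} (noise level and number of responses): $X=\sqrt n\,I_n$ and $n\|\beta_1^0\|^2=5.5(1+\delta)\log n$. Either $q=1$ and $\Sigma_0=2$, or $q=2$ and $\Sigma_0=I_2$.
\item \emph{Setting 2} (a long column): $X=\sqrt n\,\mathrm{diag}(n^{1+\delta},1,\dots,1)$ and $\|x_1\beta_1^0\|^2=(5.5+5\delta)\log n$.
\item \emph{Setting 3} (a large coefficient): $t=\{1,2\}$, $x_i=\sqrt n\,e_{\min(i,3)}$, $\beta_1^0=e^n$ and $\beta_2^0=\ell/\sqrt n$.
\item \emph{Setting 4} (a slowly shrinking spike): $p\to\infty$ is arbitrary with $\log p=o(n)$. For a fixed integer $r>K$, let $x_1=\sqrt{n/r}\,(e_1+\dots+e_r)$, and let the other columns run cyclically through $\sqrt n\,e_1,\dots,\sqrt n\,e_r$. Take $\beta_1^0=\ell/\sqrt n$, and choose $\tau_0^2$ so that $\xi=L^{-1/(2\alpha_1)}$.
\item \emph{Setting 5} (zero columns): $p=2n$, $X=(\sqrt n\,I_n,\,0)$ and $\beta_1^0=1$.
\end{itemize}

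Every setting satisfies Conditions 1--5. Nevertheless $\PP(Z=t\mid Y,X)$ tends to zero in probability in Settings 1--4, and stays bounded away from one in Setting 5. Among our hypotheses, Setting 1 violates only Condition $4^*$, and Setting 4 only Condition 7. Settings 2, 3 and 5 each violate only one of the three parts of Condition 6. These claims are verified in Section~\ref{sec:verify}.

\section{Discussion}

Theorem~\ref{thm:main} keeps the dimension $\log p=o(n)$, the slab variance, the inclusion probability, the eigenvalue conditions and the nonzero inactive coefficients allowed in \cite{dai}. Its conclusion concerns the marginal posterior over all $2^p$ models. The same proof covers fixed $\sgb$ and $\Sigma_Y=\Sigma_0$. With $q=1$, it therefore also gives Theorem 4.1 of \cite{nh}, with the original constants, under Condition 6.

The extra condition on the spike is a real restriction, although it concerns only a tuning constant that the analyst chooses. It is caused by the polynomial tail of the inverse gamma prior. In Setting 4, inflating $\sgb$ until the spike absorbs the signal costs less than moving one predictor into the slab. Some power of $L$ is thus unavoidable in Condition 7(b), but we do not claim that our exponent is the best one. Nor do we claim that the constant in Condition $4^*$ is optimal.

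\section{Appendix}

We use the following notation.
\begin{itemize}
\item $s=|t|$, $\mu=X_t\beta_t^0$, and $P_k$ projects onto the column space of $X_k$.
\item $m_n=\min\{p,\,nq/((2+\psi)\log p)\}$. The number $\lambda_{\min}$ is the smallest nonzero eigenvalue of $X_k'X_k/n$ over $|k|\le m_n$. Also $\lambda_{\max}=\|X\|^2/n$ and $S=T\lambda_{\min}$.
\item A \emph{basis} of a model $k$ is a subset $b\subset k$ whose columns form a basis of the column space of $X_k$. For any model $b$ we write $j=|b\setminus t|$ and $u=|t\setminus b|$.
\item An $n\times q$ matrix is identified with its vectorization, so that $\Gamma_h$ acts on such matrices. The Frobenius inner product is $\langle\cdot,\cdot\rangle$.
\item $a_n\preceq b_n$ means $a_n=O(b_n)$, and $a_n\asymp b_n$ means $a_n\preceq b_n\preceq a_n$. Positive constants $c,C$ may change from line to line, but do not depend on $n$, $h$ or the model. Inequalities are asserted for all large $n$.
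\end{itemize}

\subsection{Conditions}\label{sec:cond}

The first five conditions are those of \cite{dai}. In Condition 5 we omit the factors $q$, $\sgb$ and $\Sigma_Y^{-1}$, whose fixed values affect only constants.

\paragraph{Condition 1} $p\to\infty$, $\log p=o(n)$, and $q$ is fixed.

\paragraph{Condition 2} $n\tau_0^2\to0$, $\phi\asymp1/p$, and $T\asymp\max(n,p^{2+3\delta})$ for some $\delta>0$.

\paragraph{Condition 3} $Y=X\beta^0+E$, where the rows of $E$ are independent $N_q(0,\Sigma_0)$. The positive definite matrix $\Sigma_0$ and the size $s$ are fixed, and $\fro{X_{t^c}\beta^0_{t^c}}=O(1)$.

\paragraph{Condition 4} For some $K>1+8/\delta$,
\[
\inf_{|k|<Ks,\ k\not\supset t}\fro{(I-P_k)\mu}^2>\gamma_n:=5s(1+\delta)\log\max(\sqrt{nq},p).
\]

\paragraph{Condition 5} $\xi=n\tau_0^2\lambda_{\max}\to0$ and $\lambda_{\max}=o(T)$. For some $0<\psi<\delta$ and $\kappa<(K-1)\delta/2$,
\[
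\lambda_{\min}\succeq\max\{\max(n,p^{2+2\delta})/T,\ p^{-\kappa}\}.
\]

We replace Condition 4 by Condition $4^*$ and add Conditions 6 and 7.

\paragraph{Condition $4^*$} For some $K>1+8/\delta$,
\[
\Delta:=\inf_{|k|<Ks,\ k\not\supset t}\fro{(I-P_k)\mu\Sigma_0^{-1/2}}^2>q\gamma_n .
\]
This follows from Condition 4 whenever $\|\Sigma_0\|\le1/q$.

\paragraph{Condition 6} No column of $X$ is zero, $\|x_i\|^2=O(n)$ for $i\in t$, and $\fro{\beta_t^0}^2=O(\tau_1^2)$. Upper bounds of this kind are used tacitly in Lemmas 2(iii) and 4(i) of \cite{dai}.

\paragraph{Condition 7} One of the following holds.
\begin{itemize}
\item[(a)] $G$ has compact support in $(0,\infty)$; a point mass is allowed.
\item[(b)] $G=IG(\alpha_1,\alpha_2)$ and $(n\xi)^{\alpha_1}=o(L^{-D})$, where $D=q(q+1)+s+qs(1+3\delta/2)$.
\end{itemize}

\subsection{Main Lemma and Theorem}

We begin with two reductions. First, multiply $Y$ and $\beta$ on the right by $\Sigma_0^{-1/2}$. The posterior of $Z$ is unchanged, the prior of the error covariance is again a fixed inverse Wishart law, and \eqref{eq:cov} holds with $\Omega=\Sigma_0^{-1}$. We may thus assume that $E$ has independent $N(0,1)$ entries.

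Second, let $\PP_0$, with density $f_0$, be the law of $Y=\mu+E$. The likelihood ratio of the true law to $\PP_0$ has second moment $\exp\fro{X_{t^c}\beta_{t^c}^0}^2=O(1)$. By the Cauchy--Schwarz inequality, events of vanishing $\PP_0$-probability have vanishing true probability. We therefore work under $\PP_0$.

Fix $\epsilon\in(0,1/200]$, to be chosen at the end. Under Condition 7(a), let $J$ and $J_0$ both be the support of $G$. Under Condition 7(b), let $J=[L^{-\epsilon},1/(n\xi)]$ and $J_0=[1,2]$. Define
\[
\cH=\{h:\sgb\in J,\ \|\Sigma_Y-I\|\le\epsilon\},
\]
and define $\cH_0\subset\cH$ in the same way from $J_0$. In both cases $\sgb\ge L^{-\epsilon}$ and $\sgb\xi\to0$ uniformly on $J$. Hence $\|\Gamma_h-I\|\le2\epsilon$ on $\cH$.

Let $g_h$ be the $N(0,\Gamma_h)$ density evaluated at $E=Y-\mu$. Put $Q_k=\det(I+\tau_1^2X_kX_k')$ and $d=\phi^sQ_t^{-q/2}$. Finally, let
\begin{gather*}
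\cV_b=\{X_bB-\mu:B\in\mathbb R^{|b|\times q}\},\\
R_b=\sup_{h\in\cH}\ \sup_{V\in\cV_b}\big\{2\langle V,\Gamma_h^{-1}E\rangle-(1-2\epsilon)\fro V^2\big\}.
\end{gather*}
The quantity $R_b$ bounds the improvement in fit that model $b$ can achieve over the true mean.

\begin{lemma}\label{lem:main}
Assume Conditions 1--3 and 5--7.
\begin{itemize}
\item[(i)] If $h\in\cH_0$, then $\pi_tf_{t,h}(Y)\ge c\,d\,g_h$.
\item[(ii)] If $h\in\cH$ and $b$ is a basis of $k$ with $|b|\le m_n$, then $\phi^{|b|}f_{k,h}(Y)\le F_b\,d\,g_h$, where
\[
F_b=(CL^{q\epsilon})^{j+s}\,(pT^{q/2})^{u}\,(pS^{q/2})^{-j}\,e^{R_b/2}.
\]
\end{itemize}
\end{lemma}

\begin{thm}[Strong selection consistency]\label{thm:main}
Assume Conditions 1--3, $4^*$ and 5--7. For the model \eqref{eq:model},
\[
\PP(Z=t\mid Y,X)\xrightarrow{P}1
\]
under the true distribution of the data. The same holds if $\Sigma_Y$ is fixed at $\Sigma_0$.
\end{thm}

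\subsection{Proof of Lemma \ref{lem:main}}

Put $a=\sgb(\tau_1^2-\tau_0^2)\asymp\sgb\tau_1^2$. Completing the square gives the ridge regression identity
\begin{equation}\label{eq:ridge}
\langle Y,\Gamma_{k,h}^{-1}Y\rangle=\min_B\big\{\langle Y-X_kB,\Gamma_h^{-1}(Y-X_kB)\rangle+a^{-1}\fro{B\Omega^{-1/2}}^2\big\}.
\end{equation}
On $\cH$ the eigenvalues of $\Gamma_h$ and $\Omega$ are bounded away from zero and infinity, so
\begin{equation}\label{eq:det}
\det(I+caX_kX_k')^q\le\frac{\det\Gamma_{k,h}}{\det\Gamma_h}\le\det(I+CaX_kX_k')^q .
\end{equation}

(i) Take $k=t$ and $B=\beta_t^0$. By Condition 6, the minimum in \eqref{eq:ridge} is at most $\langle E,\Gamma_h^{-1}E\rangle+C$. The ratio in \eqref{eq:det} is at most $CQ_t^q$, and $\pi_t\asymp\phi^s$. This proves (i).

(ii) Drop the penalty in \eqref{eq:ridge} and write $Y-X_kB=E-V$ with $V\in\cV_b$. The minimum is then at least $\langle E,\Gamma_h^{-1}E\rangle-R_b$. Since $X_kX_k'\ge X_bX_b'$, the ratio in \eqref{eq:det} is at least $(cL^{-\epsilon})^{q|b|}Q_b^q$.

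Adding a column $x$ to a model $b'$ multiplies $Q_{b'}$ by $1+\tau_1^2x'(I+\tau_1^2X_{b'}X_{b'}')^{-1}x$. This factor lies between $\tau_1^2\|(I-P_{b'})x\|^2$ and $1+\tau_1^2\|x\|^2$. In passing from $b\cap t$ to $b$, each factor is at least $\tau_1^2n\lambda_{\min}=S$, because the columns of $X_b$ are independent. In passing from $b\cap t$ to $t$, each is at most $CT$. Hence $Q_b/Q_t\ge S^j(CT)^{-u}$. Together with $\phi^{|b|-s}\le C^{j+s}p^{u-j}$, this proves (ii). \qed

\subsection{Prefacing lemmas}

The first lemma localizes the hyperparameters. It uses a direct consequence of the formula for the normal density. If $\fro E^2\le2nq$ and the covariance matrices $\Gamma,\widetilde\Gamma$ have eigenvalues in $[1/2,2]$, then
\begin{equation}\label{eq:lip}
\big|\log N(E;0,\Gamma)-\log N(E;0,\widetilde\Gamma)\big|\le Cn\|\Gamma-\widetilde\Gamma\|.
\end{equation}

\begin{lemma}\label{lem:loc}
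Under Conditions 1--3 and 5--7,
\[
\PP(h\in\cH,\ \rank X_Z\le m_n\mid Y,X)\xrightarrow{P}1 .
\]
\end{lemma}

\begin{proof}
Let $\widehat\Sigma_k=Y'(I-P_{k\cup t})Y/n$. If $\rank X_k\le n/\log p$, then under $\PP_0$ the matrix $n\widehat\Sigma_k$ is standard Wishart with $n-o(n)$ degrees of freedom. Chernoff's bound for its entries gives $\PP_0(\|\widehat\Sigma_k-I\|>\epsilon/2)\le e^{-2c_1n}$, where we may take $0<c_1\le1/(2+\psi)$. Put $m=\lfloor c_1n/\log p\rfloor$, so that $\min(m,p)\le m_n$. Models of rank at most $m$ have at most $2p^m\le2e^{c_1n}$ distinct column spaces. Hence $\PP_0(A)\to1$ for
\[
A=\big\{\fro{Y-\mu}^2\le2nq,\ \ \|\widehat\Sigma_k-I\|\le\epsilon/2\text{ whenever }\rank X_k\le m\big\}.
\]

We claim that $\int_Af_{k,h}\le e^{-cn}$ if $\sgb\in J$ and either $\rank X_k>m$ or $\|\Sigma_Y-I\|>\epsilon$. To see this, let $Y$ have density $f_{k,h}$.

Suppose that $\rank X_k>m$, and let $y$ and $\mu_1$ be the first columns of $Y$ and $\mu$. Since $S\succeq L^2$, the covariance $\Psi$ of $y$ has $m$ eigenvalues of size at least $cL^{-\epsilon}S\ge p^{3/2}$. By Markov's inequality and a Gaussian integral,
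\begin{align*}
\int_Af_{k,h}&\le e^{nq/\sqrt p}\,\EE\,e^{-\|y-\mu_1\|^2/(2\sqrt p)}
\le e^{nq/\sqrt p}\det(I+\Psi/\sqrt p)^{-1/2}\\
&\le e^{o(n)}p^{-m/2}\le e^{-cn}.
\end{align*}

Otherwise $\rank X_k\le m$, and $\Sigma_Y$ has a unit eigenvector $v$ whose eigenvalue $\omega$ satisfies $|\omega-1|>\epsilon$. The projection $I-P_{k\cup t}$ removes the slab term of \eqref{eq:cov}. So $v'\widehat\Sigma_kv$ lies stochastically between $\omega\chi^2_{n'}/n$ and $(\omega+o(1))\chi^2_{n'}/n$, with $n'=n-o(n)$. It is within $\epsilon/2$ of one with probability at most $e^{-cn}$, which proves the claim.

Next we bound $f$ from below. We have $\Pi(\sgb\in J_0,\ \|\Sigma_Y-I\|\le1/n)\ge cn^{-q(q+1)/2}$, whether $\Sigma_Y$ is inverse Wishart or fixed at its true value. On this set $\|\Gamma_h-I\|\le1/n+C\xi$. Also $d\ge c(pT^{q/2})^{-s}$. Lemma~\ref{lem:main}(i) and \eqref{eq:lip} therefore give $f\ge cL^{-D}e^{-Cn\xi}f_0$ on $A$. Inserting this in \eqref{eq:post} and using Fubini's theorem, we get
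\[
\EE_0\big[1_A\,\PP(h\notin\cH\text{ or }\rank X_Z>m\mid Y,X)\big]\le CL^De^{Cn\xi}\{e^{-cn}+G(J^c)\}.
\]
Here $L^De^{Cn\xi}=e^{o(n)}$. Under Condition 7(a), $G(J^c)=0$. Under Condition 7(b), $n\xi\to0$ and $G(J^c)\le Ce^{-\alpha_2L^\epsilon/2}+C(n\xi)^{\alpha_1}=o(L^{-D})$. In both cases the bound tends to zero.
\end{proof}

The second lemma is deterministic. Put $K_0=\min(K,2)$. Let $\rho=2$ if $\delta\le2$, and $\rho=4$ if $\delta>2$, so that $\rho-1\le1+\delta$.

\begin{lemma}\label{lem:geom}
Under Condition $4^*$ there are nonrandom $n\times q$ matrices $U_i$, $i\in t$, with the following property. If $|b|<K_0s$, $i\in t\setminus b$ and $V\in\cV_b$, then $\fro{U_i}\le\fro V$ and
\[
0.98\fro V^2-\rho^{-1}\fro{V-U_i}^2\ge(4+13\delta/4)\,qs\ell .
\]
\end{lemma}

\begin{proof}
Condition $4^*$ gives $\fro V^2\ge\Delta>5(1+\delta)qs\ell$. If $\delta>2$, take $U_i=0$. The left side is then at least $0.73\Delta$, which suffices.

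If $\delta\le2$, then $K>5$. Let $V_*\in\cV_{b_*}$ have the smallest norm among all the $V$ allowed for this $i$, and take $U_i=0.4V_*$. The midpoint $(V+V_*)/2$ lies in $\cV_{b\cup b_*}$. The model $b\cup b_*$ omits $i$ and has size less than $4s<Ks$, so $\fro{V+V_*}^2\ge4\Delta$. The left side equals
\[
0.2\fro{V+V_*}^2+0.28\big(\fro V^2-\fro{V_*}^2\big)\ge0.8\Delta>(4+4\delta)qs\ell.\qedhere
\]
\end{proof}

The third lemma controls the noise in all models at once. Let $\bar P_b$ project onto the span of the columns of $X_{b\cup t}$ and of all the $U_i$. Its rank is at most $j+s+qs$. Define
\[
N_b=\sup_{h\in\cH}\fro{\bar P_b(\Gamma_h^{-1}E)},\qquad
w_b=p^{-j}\exp\{(1-\epsilon)^5N_b^2/2\}.
\]

\begin{lemma}\label{lem:noise}
$\EE_0\sum_bw_b=O(1)$, where the sum is over all $2^p$ models.
\end{lemma}

\begin{proof}
Let $H=XX'/\|X\|^2$. The Neumann series for $\Gamma_h^{-1}$ reads
\[
\Gamma_h^{-1}E=\sum_{r\ge0}H^rE\,\Sigma_Y^{-1}(-\sgb\xi\,\Omega\Sigma_Y^{-1})^r .
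\]
On $\cH$, the $q\times q$ factor to the right of $E$ has norm at most $\epsilon^r/(1-\epsilon)$. Thus
\[
(1-\epsilon)^2N_b\le\sum_{r\ge0}(1-\epsilon)\epsilon^r\fro{\bar P_bH^rE}.
\]
The right side is a convex combination and is free of $h$. Since $\|H\|=1$, each $\fro{\bar P_bH^rE}^2$ is stochastically at most $\chi^2_{q(j+s+qs)}$. Jensen's inequality for $x\mapsto e^{(1-\epsilon)x^2/2}$ gives $\EE_0w_b\le p^{-j}\epsilon^{-q(j+s+qs)/2}$. At most $2^sp^j/j!$ models have a given $j$, so the sum is bounded by a convergent exponential series.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Lemma~\ref{lem:noise} and Markov's inequality, the event
\[
\Big\{\sum_bw_b\le\ell,\quad\fro E^2\le2nq\Big\}
\]
has probability tending to one. We argue deterministically on this event.

Write $x\lesssim y$ if $x\le y+C_0\epsilon(j+1)\ell$ for all large $n$, uniformly in $b$, with a constant $C_0$ that does not depend on $\epsilon$. The definition of $w_b$ gives $N_b^2\le3(j\log p+\log\ell)$. Therefore
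\begin{equation}\label{eq:N}
\frac{N_b^2}{1-2\epsilon}\lesssim2j\log p+2\log w_b,\qquad N_t^2\lesssim0 .
\end{equation}
The definition of $F_b$ gives
\begin{equation}\label{eq:F}
2\log F_b\lesssim qu\log(p^2T)-j(2\log p+q\log S)+R_b ,
\end{equation}
and Conditions 2 and 5 give
\begin{equation}\label{eq:rates}
S\succeq\max(L^2,p^{2+2\delta}),\qquad T\preceq S\,p^{\min(\delta,\kappa)},\qquad p^2T\preceq L^{4+3\delta}.
\end{equation}
We divide the models $b\ne t$ into two classes.
\begin{itemize}
\item \textbf{Many false inclusions:} $M_1=\{b\ne t:j\ge K_0u\}$.
\item \textbf{Few false inclusions:} $M_2=\{b:j<K_0u\}$.
\end{itemize}

\subsubsection*{The models of $M_1$}

Here $j\ge1$. Since $(K-1)\delta>8$, we have $2+\kappa<3(K-1)\delta/4$. By \eqref{eq:rates},
\[
p^2T\preceq S^{1+(2+\delta)/(2+2\delta)}\qquad\text{and}\qquad p^2T\preceq S^{1+3(K-1)/8}.
\]
The first exponent is less than $2$, and the second is less than $K$. So $p^2T\preceq S^{(1-\eta)K_0}$ for some $\eta\in(0,1)$ depending only on $\delta$ and $K$. Moreover,
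\[
R_b\le\sup_{x\ge0}\{2xN_b-(1-2\epsilon)x^2\}=\frac{N_b^2}{1-2\epsilon}.
\]
Combining these bounds with \eqref{eq:N}, \eqref{eq:F} and $K_0u\le j$ yields
\begin{equation}\label{eq:M1}
2\log(F_b/w_b)\lesssim-\eta qj\log S\lesssim-\eta(j+1)\ell .
\end{equation}

\subsubsection*{The models of $M_2$}

Here $u\ge1$, $j+1\le2s$ and $|b|=s-u+j<K_0s$. Choose $i\in t\setminus b$. For $V\in\cV_b$ and $h\in\cH$, the decomposition $V=(V-U_i)+U_i$ gives
\begin{align*}
2\langle V,\Gamma_h^{-1}E\rangle&\le2\fro{V-U_i}N_b+2\fro VN_t\\
&\le\rho N_b^2+\rho^{-1}\fro{V-U_i}^2+100N_t^2+0.01\fro V^2 .
\end{align*}
As $2\epsilon\le0.01$, Lemma~\ref{lem:geom} shows that
\[
R_b\le\rho N_b^2+100N_t^2-(4+13\delta/4)qs\ell .
\]
Now \eqref{eq:N}--\eqref{eq:rates} and $\rho-1\le1+\delta$ yield
\begin{equation}\label{eq:M2}
\begin{aligned}
2\log(F_b/w_b^\rho)&\lesssim j\{2(\rho-1)\log p-q\log S\}-\delta qs\ell/4\\
&\lesssim-\delta(j+1)\ell/8 .
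\end{aligned}
\end{equation}

\subsubsection*{Theorem \ref{thm:main} established}

Choose $\epsilon$ so small that the constant $C_0$ in \eqref{eq:M1} and \eqref{eq:M2} satisfies $C_0\epsilon<\min(\eta,\delta/8)$. Then
\begin{equation}\label{eq:sum}
\sum_{b\ne t}F_b\le L^{-c}\sum_b(w_b+w_b^\rho)\le2L^{-c}\ell^4\to0 .
\end{equation}

Assign a basis to each model $k\ne t$. This basis is never $t$. Otherwise some nonzero inactive column would lie in the column space of $X_t$. Exchanging it for a suitable active column would give a model of size $s$ that has the same column space and does not contain $t$, contrary to Condition $4^*$.

The models assigned to a given $b$ all contain $b$, so their total prior mass is at most $\phi^{|b|}$. Lemma~\ref{lem:main} and \eqref{eq:post} thus give
\[
\PP(Z\ne t,\ h\in\cH,\ \rank X_Z\le m_n\mid Y,X)\le C\,\frac{\int_{\cH}g_h\,d\Pi}{\int_{\cH_0}g_h\,d\Pi}\,\sum_{b\ne t}F_b .
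\]
Under Condition 7(a), the ratio of integrals is one. Under Condition 7(b), we have $\|\Gamma_h-\Sigma_Y\otimes I\|\le C/n$ on $\cH$. By \eqref{eq:lip}, $g_h$ is then within a constant factor of a function free of $\sgb$, and the ratio is at most $C/G(J_0)$. The theorem follows from \eqref{eq:sum} and Lemma~\ref{lem:loc}. \qed

\subsection{Verification of the counterexamples}\label{sec:verify}

In every setting of Section~\ref{sec:ex} we have $\lambda_{\min}\succeq1$, $\lambda_{\max}=o(T)$ and $\xi\to0$. For the first bound in Settings 3 and 4, note that $X/\sqrt n$ has a fixed finite set of distinct columns. Repeating a column increases $X_kX_k'$ without changing its range. The infimum in Condition 4 is $5.5(1+\delta)\log n$, $(5.5+5\delta)\log n$, $\ell^2$ and $n$ in Settings 1, 2, 3 and 5, respectively. In Setting 4 it is at least $\ell^2/r$, because fewer than $K$ inactive columns must miss one of $e_1,\dots,e_r$. The other claims about the conditions are immediate.

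\paragraph{Settings 1 and 2} Lemma~\ref{lem:loc} does not use Condition $4^*$, so it applies in Setting 1. It also holds in Setting 2. There the long column only replaces $D$ in the proof by a larger constant, which is harmless because $\xi$ is exponentially small.

Given $h$, the rows of the rescaled $Y$ are independent, and the models $t$ and $\emptyset$ differ only in the law of the first row $z$. Uniformly on $\cH$,
\[
\frac{\pi_tf_{t,h}(Y)}{\pi_\emptyset f_{\emptyset,h}(Y)}\le\frac Cn\,\big(n^{-\epsilon}\tau_1^2\|x_1\|^2\big)^{-q/2}\exp\Big\{\frac{\|z\|^2}{2(1-\epsilon)}\Big\},
\]
and $\|z\|^2=(1+o_P(1))\Delta$. The bound is $n^{-\theta/2+O(\epsilon)+o_P(1)}$, where $\theta=(5+\delta)/4$ and $\theta=(1+\delta)/2$ in the two versions of Setting 1, and $\theta=1/2$ in Setting 2. For small $\epsilon$ it tends to zero, and hence so does $\PP(Z=t\mid Y,X)$.

\paragraph{Settings 3 and 4} Put $r=3$ in Setting 3, and let $z$ hold the first $r$ entries of $Y$. Under every model, the other entries are independent $N(0,\Sigma_Y)$. They update the prior of $\Sigma_Y$ to an inverse gamma law $\widetilde\Pi$. We have $\widetilde\Pi[1/2,2]\xrightarrow{P}1$, and each fixed positive or negative moment of $\widetilde\Pi$ is $O_P(1)$. The posterior probability of $k$ is proportional to $\pi_k\mathcal I_k$, where $\mathcal I_k$ is the density of $z$ given $(k,h)$, integrated against $G\times\widetilde\Pi$. The bounds below hold with probability tending to one.

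In Setting 3, put $v=\Sigma_Y+\sgb T$. The integrand of $\mathcal I_t$ is at most
\[
\Sigma_Y^{-1/2}v^{-1}e^{-z_1^2/(2v)}\le C\,\Sigma_Y^{-1/2}v^{\alpha_1-1/4}|z_1|^{-2\alpha_1-3/2}.
\]
Since $G$ has finite moments of every order below $\alpha_1$, we get $\mathcal I_t\le e^{o(n)}|z_1|^{-2\alpha_1-3/2}$. Restricting to $\sgb T\in[z_1^2,2z_1^2]$ and $\Sigma_Y\in[1/2,2]$, where $\sgb\xi\to0$, gives $\mathcal I_{\{1\}}\ge e^{-o(n)}|z_1|^{-2\alpha_1-1}$. As $|z_1|\ge e^n$, the posterior odds of $t$ against $\{1\}$ tend to zero.

In Setting 4, the integrand of $\mathcal I_t$ is at most $C(\sgb T)^{-1/2}\Sigma_Y^{-(r-1)/2}$, so $\mathcal I_t=O_P(1/L)$. Now restrict to $\sgb\xi\in[\ell^2,2\ell^2]$ and $\Sigma_Y\in[1/2,2]$. Under the empty model, the covariance of $z$ then has all its eigenvalues of order $\ell^2$, while $\|z\|^2\le2\ell^2$. Hence
\[
\mathcal I_\emptyset\ge c\,(\xi/\ell^2)^{\alpha_1}\ell^{-r}=L^{-1/2-o(1)},
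\]
and the posterior odds of $t$ against $\emptyset$ tend to zero.

\paragraph{Setting 5} The indicators of the zero columns do not enter \eqref{eq:cov}, so they keep their prior law. Thus $\PP(Z=t\mid Y,X)\le(1-1/(2n))^n\le e^{-1/2}$.

\end{document}
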